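# Distributed Nonparametric Sequential Detection Below the SNR Wall: Minimax Delay Bounds over a Gaussian MAC without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

***We consider sequential detection of a signal common to $L\ge4$ nodes when the uncertainty in the noise power is at least the signal power, so that no node can detect it alone. The noises are independent and symmetric, with distributions in a nonparametric family. The real channel gains are unknown, signs included, and only half of the nodes are guaranteed an SNR of $s\le1/25$. The nodes report over a Gaussian multiple access channel of total SNR $\Gamma$, with no feedback except a stop signal. Let $J=Ls^2\min\{L,\log(1+\Gamma)\}$. For false alarm and miss probabilities $\alpha,\beta\le1/16$, we prove that every algorithm has worst-case mean delay at least of order $|\log\alpha|/J$ when the signal is present, and $|\log\beta|/\min\{J,1\}$ when it is absent. As $\alpha,\beta\to0$, one algorithm attains both bounds within absolute constants if $Ls\le1$ or $\Gamma\le1$, and within a further factor $\log(2+\Gamma)$ otherwise. Thus digital reporting is order optimal for $Ls\le1$. For $Ls\gg1$ and $\Gamma\le1$, physical layer fusion detects the signal faster than digital reporting by a factor at least of order $Ls$.***

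Key words: Sequential detection, distributed detection, SNR wall, multiple access channel, minimax delay.

## I. Introduction

A Cognitive Radio (CR) may use a licensed band only after checking that the primary user is silent, and this check must work for very weak signals. But the noise level of a receiver is never known exactly. Once the power of a white Gaussian signal falls below this uncertainty, no number of samples at one receiver suffices. This is the SNR wall ([2]).

Cooperation among several nodes is the usual response to low SNR. With perfect links to the fusion centre (FC), asymptotically optimal decentralised sequential tests are given in [3] and [4]. References [1] and [5]–[7] let all nodes transmit together over a noisy multiple access channel (MAC), which is called physical layer fusion. In these four algorithms each node reaches its own decision. Noise uncertainty is included in [1, Section VII], whose design needs the smallest signal-plus-noise power to exceed the largest noise power. It therefore applies only above the wall. We ask what the same architecture can achieve below it.

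Below the wall, the evidence that remains is the dependence which the signal creates among the nodes. A receiver holding all the samples can exploit it through polarity coincidences ([8]) or eigenvalues ([9]). Testing for dependence between two terminals over a rate-limited link is studied in [10]–[12]. The closest work for a MAC is [13], which bounds the fixed sample size error exponent for two sensors.

For many sensors, capacity alone is a poor guide, because uncoded signals add coherently and can far outperform digital reporting ([14]). Sarwate and Gastpar ([15]) observed, for estimation, that unknown fading of the observations destroys the gain of that scheme. They recovered part of it with feedback. These results leave open how fast detection can be when arbitrary codes are allowed and there is no feedback.

For the model in Section II, we show that the best error exponent per unit of detection delay has order
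$$J=Ls^2\min\{L,\log(1+\Gamma)\}$$
whenever $Ls\le1$ or $\Gamma\le1$. In the remaining case our bounds differ by a factor of order $\log(2+\Gamma)$, which we have not removed. In particular, one reporting channel with $\Gamma=1$ gives order $Ls^2$. This is the order for $L$ independent energy detectors with exactly known noise and perfect links.

The main difficulty is the converse. The nodes may use nonlinear codes of unbounded length, and the answer changes if they are told just $L$ bits, the signs of their gains. Our tool is Lemma 5.1. It shows that, on average over the signs, the divergence at the output of an additive channel is bounded by a sum over pairs of nodes, with no coherent gain.

Section II gives the model and the algorithm. Section III analyses one block, and Section IV the full algorithm. Section V proves the lower bounds and the asymptotic optimality. Section VI compares other approaches, Section VII treats known signs, and Section VIII concludes.

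## II. System Model

There are $L\ge4$ nodes and one FC. Fix $0<s\le1/25$. At time $k$, node $l$ observes
$$H_0:\ X_{k,l}=\zeta_{k,l},\qquad H_1:\ X_{k,l}=h_lS_k+\zeta_{k,l}.$$
All the variables $\zeta_{k,l}$ and $S_k$ are independent. Only the following is known about them.

* **Noise.** Each $\zeta_{k,l}$ has a distribution in a family $\mathcal F$, possibly varying with $k$ and $l$. Every member of $\mathcal F$ is continuous, symmetric about zero, and satisfies $P(|\zeta|\le x)\ge x/2$ for $0\le x\le1$. The family contains $\mathcal N(0,1)$ and $\mathcal N(0,1-s)$.
* **Signal.** $P(|S_k|\ge1/2)\ge1/2$ for every $k$.
* **Gains.** The $h_l$ are real constants, and $h_l^2\ge s$ for at least $\lfloor L/2\rfloor$ nodes, which we call *good*.

For example, $\mathcal F$ may consist of the Gaussians with variance in $[1-s,1]$, or of all symmetric unimodal densities with variance at most 1. The presence of the two Gaussians is what places the problem below the wall. The sign of $h_l$ is the real-valued counterpart of an unknown carrier phase. Nodes that are not good may be completely shadowed.

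Node $l$ transmits $Y_{k,l}\in[-b,b]$, a function of $X_{1,l},\dots,X_{k,l}$. The FC receives
$$Y_k=\sum_{l=1}^LY_{k,l}+Z_k,$$
where the $Z_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the observations. It decides at a stopping time $N$ and then tells the nodes to stop. There is no other feedback. All devices may share an independent random seed.

We write $P_{FA}$ and $P_{MD}$ for the worst-case probabilities of false alarm and missed detection. Similarly, $\bar E_i[N]$ is the supremum of $E[N]$ over all laws allowed under $H_i$. Put
$$\Gamma=\frac{Lb^2}{\sigma^2},\quad \gamma=\min\{\Gamma,1\},\quad \kappa=\min\{L,\log(1+\Gamma)\},\quad J=\kappa Ls^2,\quad J'=\gamma Ls^2.$$
Logarithms are natural and $\operatorname{sgn}0=1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We also fix $c_0=2^{-13}$, $c_1=c_0^2/100$ and $C_0=2/c_1$. We aim only at the order of the delay, and do not optimize constants or computation.

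The algorithm works in blocks of $M$ slots. In the first $T$ slots of a block, node $l$ records $B_{k,l}=\operatorname{sgn}X_{k,l}$. The remaining slots are used for reporting, after which the FC forms a bit $\psi$. There are two modes.

**Mode A ($Ls\le C_0$).** Let $T=\lceil C_0^3/(Ls^2)\rceil$. The nodes deliver their signs with the code of Lemma 3.1. Using the decoded signs, the FC sets $\psi=1$ if and only if
$$\max_{e\in\{\pm1\}^L}\sum_{k=1}^T\Big[\Big(\sum_{l}e_lB_{k,l}\Big)^2-L\Big]\ge c_0TL^2s.\tag{1}$$
Set $\theta_0=\theta_1=L$.

**Mode B ($Ls>C_0$).** Let $T=\lceil C_0/\min\{J',1\}\rceil$. For each pair $k<k'\le T$, all nodes send $bB_{k,l}B_{k',l}$ in one slot, and the FC receives $Y_{kk'}$. As in differential detection, the product cancels the sign of $h_l$. The FC sets $\psi=1$ if and only if
$$\max_{e\in\{\pm1\}^T}\frac2b\sum_{k<k'}e_ke_{k'}Y_{kk'}\ge c_0LT^2s.\tag{2}$$
Set $\theta_0=T/16$ and $\theta_1=\frac{c_1}2\min\{J'T^2,LsT\}$.

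In both modes the FC starts from $F^0_0=F^1_0=0$ and proceeds as follows.

(i) It obtains $\psi_j$ from block $j$.

(ii) It updates
$$F^1_j=F^1_{j-1}+\theta_1\psi_j-\log2,\qquad F^0_j=F^0_{j-1}+\theta_0(1-\psi_j)-\log2.$$

(iii) It declares $H_1$ if $F^1_j\ge|\log\alpha|$ and $H_0$ if $F^0_j\ge|\log\beta|$. Otherwise another block begins.

## III. Performance Analysis for a Single Block

**Lemma 3.1.** Each node can deliver $T$ bits to the FC, using at most $CTL/\kappa$ slots in total, with probability of any error at most $Le^{-2T}$, whatever the bits are.

*Proof.* Let $m=\min\{L,\max\{1,\lfloor\log_{16}\Gamma\rfloor\}\}$. Let $p$ be the least power of two with
$$p\ge\max\{\lceil L/m\rceil,\ 16\cdot4^mL/\Gamma\}.$$
If $\Gamma<16$, then $m=1$ and $\kappa\le\min\{\Gamma,3\}$. Otherwise $m\ge c\kappa$ and $4^m/\Gamma\le\Gamma^{-1/2}\le1/\kappa$. In both cases $p\le CL/\kappa$.

Label the nodes by pairs $(i,j)$ with $i\le\lceil L/m\rceil$ and $j\le m$. Let $(w_{it})$ be a Hadamard matrix of order $p$. To send $x_{ij}=\pm1$, node $(i,j)$ transmits $b2^{-j}x_{ij}w_{it}$ for $t=1,\dots,p$.

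Correlating with row $i$ gives the FC $\sum_j2^{-j}x_{ij}$ plus noise of variance $L/(\Gamma p)\le4^{-m}/16$. Distinct inputs give sums at least $2^{1-m}$ apart. So the row is decoded correctly unless the noise has magnitude at least $2^{-m}$, which has probability at most $1/16$.

Now each node uses a binary code with $2^T$ words, length $256T$ and minimum distance at least $64T$. This exists by the Gilbert–Varshamov bound. Decoding can fail only if some row has at least $32T$ bad rounds. By Hoeffding's inequality this has probability at most $e^{-2T}$ per row. ∎

Both (1) and (2) are built from variables of the form
$$Q=\Big(\sum_{i=1}^dx_i+\omega\Big)^2-d-v.\tag{3}$$
Here the $x_i\in\{\pm1\}$ are independent with means $a_i\ge0$, and $\omega\sim\mathcal N(0,v)$ is independent of them, with $0\le v\le d$. Thus $EQ=\sum_{i\ne j}a_ia_j\ge0$. The case $v>0$ is needed only in Section VII.

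**Lemma 3.2.** Let $0<\lambda\le1/(16d)$.

a) If all $a_i=0$, then $\log Ee^{\lambda Q}\le24\lambda^2d^2$.

b) In general, $\log Ee^{-\lambda Q}\le-\frac\lambda2EQ+24\lambda^2d^2$.

*Proof.* a) The variable $\xi=\sum_i x_i+\omega$ is sub-Gaussian with variance proxy $w=d+v\le2d$. For an independent standard Gaussian $g$,
$$Ee^{\lambda\xi^2}=Ee^{\sqrt{2\lambda}\,g\xi}\le Ee^{\lambda wg^2}=(1-2\lambda w)^{-1/2}\le e^{\lambda w+2\lambda^2w^2}.$$

b) Put $x_i'=x_i-a_i$ and $\mu=\sum_i a_i$. Then $Q=EQ+Q'+Q''$, where
$$Q'=2\sum_i(\mu-a_i)x_i'+2\mu\omega,\qquad Q''=\Big(\sum_ix_i'+\omega\Big)^2-\sum_ix_i'^2-v.$$
The variable $Q'$ is sub-Gaussian with variance proxy $8d\mu^2\le8d(EQ+d)$. The variable $Q''$ has mean zero, is at least $-5d$, and has variance at most $2(d+v)^2\le8d^2$.

Since $e^u\le1+u+u^2$ for $u\le1$, we get $\log Ee^{-2\lambda Q''}\le32\lambda^2d^2$. By the Cauchy–Schwarz inequality,
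$$\log Ee^{-\lambda Q}\le-\lambda EQ+8\lambda^2d(EQ+d)+16\lambda^2d^2.$$
The claim follows because $8\lambda d\le1/2$. ∎

**Lemma 3.3.** Let $0<\eta\le1$. Let $G$ be the sum of $K$ independent variables of the form (3) and an independent centred Gaussian of variance at most $2Kd^2/\eta$. Put
$$t=c_0Kd^2s,\qquad \theta=c_1Kd^2s\min\{\eta s,1/d\}.$$

a) If all the means $a_i$ vanish, then $P(G\ge t)\le e^{-\theta}$.

b) If $EG\ge4t$, then $P(G<t)\le e^{-\theta}$.

*Proof.* By Lemma 3.2 and Chernoff's bound, each probability is at most $\exp(-\lambda t+25\lambda^2Kd^2/\eta)$. Take $\lambda=\frac{c_0}{50}\min\{\eta s,1/d\}$. ∎

**Lemma 3.4.** In both modes $\theta_0,\theta_1\ge4$. Moreover, $P(\psi=1)\le e^{-\theta_1}$ under every law in $H_0$, and $P(\psi=0)\le e^{-\theta_0}$ under every law in $H_1$.

*Proof.* Under $H_0$ the $B_{k,l}$ are independent fair signs.

Under $H_1$, condition on the signal. The variables $\operatorname{sgn}(h_l)\operatorname{sgn}(S_k)B_{k,l}$ are then independent, with means $P(|\zeta_{k,l}|\le|h_lS_k|\mid S_k)\ge0$. This mean is at least $\sqrt s/4$ if $l$ is good and $|S_k|\ge1/2$. There are at least $\max\{2,L/3\}$ good nodes. Let $\mathcal G$ be the event that $|S_k|\ge1/2$ for at least $T/4$ of the $T$ samples. Hoeffding's inequality gives $P(\mathcal G^c)\le e^{-T/8}$.

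*Mode A.* Apply Lemma 3.3 to the true signs, with $d=L$, $K=T$ and $\eta=1$. Since $Ls\le C_0$, we have $T\ge C_0L$ and $\theta\ge c_1TL^2s^2/C_0\ge2C_0L$.

Under $H_1$ take $e_l=\operatorname{sgn}h_l$. The factor $\operatorname{sgn}S_k$ disappears on squaring. So on $\mathcal G$ the sum in (1) has conditional mean at least
$$\frac T4\cdot\frac{L^2}{18}\cdot\frac s{16}\ge4t.$$
Under $H_0$ take a union bound over $e$. Including decoding errors, both error probabilities are at most
$$2^Le^{-\theta}+e^{-T/8}+Le^{-2T}\le e^{-L}.$$

*Mode B.* For fixed $e$, the statistic in (2) equals
$$\sum_l\Big[\Big(\sum_ke_kB_{k,l}\Big)^2-T\Big]$$
plus a Gaussian of variance at most $2LT^2/\Gamma$. Apply Lemma 3.3 with $d=T$, $K=L$ and $\eta=\gamma$, so that $\theta=2\theta_1$. Since $J'T\ge C_0$ and $Ls\ge C_0$, we have $\theta_1\ge T\ge C_0$. Under $H_0$, therefore, $P(\psi=1)\le2^Te^{-2\theta_1}\le e^{-\theta_1}$.

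Under $H_1$ take $e_k=\operatorname{sgn}S_k$. On $\mathcal G$ the conditional mean is at least
$$\frac L3\cdot\frac{T^2}{32}\cdot\frac s{16}\ge4t.$$
Hence $P(\psi=0)\le e^{-2T}+e^{-T/8}\le e^{-T/16}$. ∎

## IV. Performance of the Decentralised Algorithm

Let $\phi=1$ if $Ls\le1$ or $\Gamma\le1$, and $\phi=\log(2+\Gamma)$ otherwise. The block length $M$ does not depend on $\alpha$ or $\beta$.

**Theorem 4.1.** In the model of Section II, for all $\alpha,\beta\in(0,1)$, the algorithm has $P_{FA}\le\alpha$, $P_{MD}\le\beta$, and
$$\bar E_1[N]\le\frac{C\phi\,|\log\alpha|}{J}+2M,\qquad \bar E_0[N]\le\frac{C\phi\,|\log\beta|}{\min\{J,1\}}+2M.$$

*Proof.* The $\psi_j$ are independent. Under $H_0$, Lemma 3.4 gives $Ee^{\theta_1\psi_j}\le2$, so $e^{F^1_j}$ is a supermartingale. Its maximal inequality gives $P_{FA}\le\alpha$.

Under $H_1$, the increments of $F^1_j$ are at most $\theta_1$. Their means are at least $\theta_1(1-e^{-4})-\log2\ge\theta_1/2$. Optional stopping gives
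$$E[N]\le2M\big(1+|\log\alpha|/\theta_1\big).$$
The same arguments apply to $F^0_j$ with the hypotheses interchanged. It remains to bound $M/\theta_i$.

In Mode A, $M\le CTL/\kappa\le C/(\kappa s^2)$, so $M/\theta_i\le C/J$.

In Mode B, $M\le T^2$ and $T\le2C_0/\min\{J',1\}$. Hence $M/\theta_0\le C/\min\{J',1\}$. Also $Ls\ge\max\{J',1\}$, so $Ls/T\ge J'/(2C_0)$ and $M/\theta_1\le C/J'$. Finally, $J'\ge J/\phi$ in this mode. ∎

## V. Lower Bounds and Asymptotic Results

We begin with an inequality for an arbitrary additive channel. Its setting is as follows.

* $X_1,\dots,X_d\in\mathbb R^n$ are centred and jointly Gaussian with covariance $R\otimes I_n$, where $R$ has unit diagonal.
* $f_1,\dots,f_{d-1}:\mathbb R^n\to\mathbb R^n$ are bounded and measurable.
* $V$ is independent of the $X_j$. It is the sum of a nondegenerate Gaussian vector and an independent bounded vector.

Write $P_R$ for the law of the pair
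$$\Big(V+\sum_{j<d}f_j(X_j),\ X_d\Big).$$
Put $\delta_j=I(X_j;f_j(X_j)+V)$, which does not depend on $R$. For $\varepsilon$ uniform on $\{\pm1\}^d$, let $R^\varepsilon_{jl}=\varepsilon_j\varepsilon_lR_{jl}$. Matrix norms are operator norms.

**Lemma 5.1.** Suppose $\|R-I\|\le1/4$, and put $\Psi=\sum_{j<l}R_{jl}^2\delta_j$. Then

a) $E_\varepsilon D(P_{R^\varepsilon}\|P_I)\le11\Psi$ and $E_\varepsilon D(P_I\|P_{R^\varepsilon})\le11\Psi$;

b) $D(P_R\|P_I)\le8d\,\Psi$.

The proof uses three known ideas: bounding mutual information by Fisher information ([16], [17]), projecting the score of a sum ([18]), and bounding Fisher information by mutual information ([19]). The additional step is to split the observations so that each node's score becomes a function that does not depend on the signs.

*Proof.* Fix $\varepsilon$. Let $(\Sigma,\Sigma')$ be either $(R^\varepsilon,I)$ or $(I,R^\varepsilon)$, and put $\Delta=\Sigma-\Sigma'$. Then $\Delta$ has zero diagonal and $\|\Delta\|\le1/4$. All covariances below are understood to be tensored with $I_n$.

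Take independent centred Gaussians $\Lambda,A',W$, independent of $V$, with covariances
$$\Sigma'-\tfrac12I,\qquad \tfrac14I+\Delta,\qquad \tfrac14I.$$
Put $A=A'+W$. In the first experiment $X=\Lambda+A$, which has covariance $\Sigma$. In the second experiment $A$ is replaced by an independent Gaussian with covariance $\frac12I$, so that $X$ has covariance $\Sigma'$. Each $A_l$ is $\mathcal N(0,\frac12I_n)$ in both. Expectations and mutual informations refer to the first experiment.

*Step 1: a chain rule.* Let $V_l=V+\sum_{j<l}f_j(X_j)$. Let $D_l$ be the conditional divergence, given $\Lambda$, between the laws of $(V_l,A_l)$ in the two experiments.

In the second experiment, $V_l$ and $A_l$ are independent given $\Lambda$. Hence $D_l$ equals $I(A_l;V_l|\Lambda)$ plus the conditional divergence between the two laws of $V_l$. The latter is at most $D_{l-1}$, because $V_l$ is a function of $(V_{l-1},A_{l-1},\Lambda)$. Since $D_1=0$,
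$$D(P_\Sigma\|P_{\Sigma'})\le D_d\le\sum_{l=2}^dI(A_l;V_l|\Lambda).\tag{4}$$

*Step 2: passing to scores.* Fix $l$. For $j<l$ put $\Xi_j=\Lambda_j+A'_j$, so that $X_j=\Xi_j+W_j$. Write $\Xi=(\Xi_j)_{j<l}$ and
$$\Xi_j'=\Xi_j-2\Delta_{jl}A_l.$$
The Gaussian vector $A_l$ is uncorrelated with $(\Lambda,\Xi')$, hence independent of it. Therefore
$$I(A_l;V_l|\Lambda)\le I(A_l;V_l|\Lambda,\Xi').$$

Let $q$ be the density of $V$, which is positive and bounded. Given $(\Lambda,\Xi',A_l)$, the vector $V_l$ has density $p(\cdot|\Xi)$, where
$$p(y|\xi)=E\,q\Big(y-\sum_{j<l}f_j(\xi_j+W_j)\Big).$$
This is positive and smooth in $\xi$. Differentiating the Gaussian kernel gives
$$\nabla_{\xi_j}\log p(V_l|\Xi)=4E[W_j\mid V_l,\Xi].$$

The Gaussian logarithmic Sobolev inequality ([16]) states that, for positive smooth $\varphi$ and under $\mathcal N(0,\frac12I_n)$,
$$E[\varphi\log\varphi]-E\varphi\log E\varphi\le\tfrac14E\big[\|\nabla\varphi\|^2/\varphi\big].$$
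Apply it to $\varphi(a)=p\big(y\,|\,(\Xi_j'+2\Delta_{jl}a)_{j<l}\big)$. Integrating over $y$ and averaging over $\Xi'$ turns the left side into $I(A_l;V_l|\Lambda,\Xi')$. Thus
$$I(A_l;V_l|\Lambda)\le16\,E\Big\|\sum_{j<l}\Delta_{jl}E[W_j\mid V_l,\Xi]\Big\|^2.\tag{5}$$

*Step 3: scores of single nodes.* Define
$$g_j=E\big[W_j\mid\Xi_j,\ f_j(X_j)+V\big].$$
The pair $(W_j,V)$ is independent of $(\Xi,(W_i)_{i\ne j})$. So $g_j$ is also the conditional mean of $W_j$ given $\Xi$, $(W_i)_{i\ne j}$ and $f_j(X_j)+V$. These variables determine $V_l$. Hence $E[W_j|V_l,\Xi]=E[g_j|V_l,\Xi]$, and Jensen's inequality in (5) gives
$$I(A_l;V_l|\Lambda)\le16\,E\Big\|\sum_{j<l}\Delta_{jl}g_j\Big\|^2.\tag{6}$$

Any law with mean $u$ has divergence at least $2\|u\|^2$ from $\mathcal N(0,\frac14I_n)$. Applying this to the posterior law of $W_j$ gives
$$E\|g_j\|^2\le\tfrac12I\big(W_j;f_j(X_j)+V\mid\Xi_j\big)\le\tfrac12\delta_j.\tag{7}$$
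Part b) follows from (4), (6), (7) and the Cauchy–Schwarz inequality.

*Step 4: averaging over signs.* The variables $\Xi_j\sim\mathcal N(0,\frac34I_n)$, $W_j$ and $V$ are independent, and their joint law does not involve $\varepsilon$. Thus $g_j$ is the same function of $(\Xi_j,W_j,V)$ for every $\varepsilon$. In particular, $\bar g_j=E[g_j|V]$ is a fixed function of $V$. By orthogonality,
$$E\Big\|\sum_{j<l}\Delta_{jl}g_j\Big\|^2=E\Big\|\sum_{j<l}\Delta_{jl}\bar g_j\Big\|^2+E\Big\|\sum_{j<l}\Delta_{jl}(g_j-\bar g_j)\Big\|^2.\tag{8}$$
Since $\Delta_{jl}=\pm\varepsilon_j\varepsilon_lR_{jl}$, the first term on the right has average $\sum_{j<l}R_{jl}^2E\|\bar g_j\|^2$ over $\varepsilon$.

For the second term, condition on $V$. Expand each $g_j-\bar g_j$ in orthonormal Hermite polynomials of $(\Xi_j,W_j)$. There is no constant term. Polynomials with different multi-indices are uncorrelated, even for different $j$. For a fixed multi-index, the covariance matrix across $j$ is one of the following.

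* If the multi-index involves $W_j$, it is the identity.
* Otherwise it is an entrywise power $\Omega^{\circ r}$, $r\ge1$, of the correlation matrix $\Omega$ of the $\Xi_j$.

The matrix $\Omega$ is a principal submatrix of $I+\frac43(\Sigma-I)$, so $\|\Omega\|\le4/3$. By the Schur product theorem, $(\frac43I-\Omega)\circ\Omega^{\circ(r-1)}$ is positive semidefinite. Hence $\|\Omega^{\circ r}\|\le4/3$. So, for every $\varepsilon$, the second term is at most $\frac43\sum_{j<l}R_{jl}^2E\|g_j-\bar g_j\|^2$.

By (7), the average of (8) is at most $\frac23\sum_{j<l}R_{jl}^2\delta_j$. Together with (4) and (6), this proves a) with constant $32/3$. ∎

We will take $V$ to include the transmissions of shadowed nodes. These nodes cannot tell that they are shadowed, so they interfere with the others.

**Lemma 5.2.** Let $U_1,\dots,U_L\in[-b,b]^n$ and $Z'\sim\mathcal N(0,vI_n)$ be independent, and let $1\le m<L$. Choose a node $j$ and a set $\mathcal B$ of $m$ other nodes uniformly at random. The average of $I(U_j;U_j+\sum_{i\in\mathcal B}U_i+Z')$ over this choice is at most
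$$\frac n{2m}\log\Big(1+\frac{mb^2}v\Big).$$

*Proof.* This is the standard concavity of the entropy of sums. Let $\iota_r$ be the same average with $r$ interfering nodes. By data processing, $\iota_r$ is nonincreasing in $r$. The sum $\iota_0+\dots+\iota_{m-1}$ telescopes to the average of $h(Z'+\sum_{i\in\mathcal B}U_i)-h(Z')$, where $h(\cdot)$ is differential entropy. The Gaussian maximum entropy bound shows that this is at most $\frac n2\log(1+mb^2/v)$. ∎

We now choose the hard laws. Under $P_0$, all noises are $\mathcal N(0,1)$ and there is no signal.

Let $\pi$ be a uniform ordering of the nodes, let $\varepsilon$ consist of uniform signs, and put $a=\lfloor L/2\rfloor$. Under $P_{\pi,\varepsilon}$, the $S_k$ are standard Gaussian. The first $a$ nodes in the ordering have $h_l=\varepsilon_l\sqrt s$ and noise $\mathcal N(0,1-s)$. The others have $h_l=0$ and noise $\mathcal N(0,1)$.

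Each $P_{\pi,\varepsilon}$ is allowed under $H_1$. Under all these laws, every node sees i.i.d. standard Gaussians. A superscript $n$ denotes the law of the seed and $Y_1,\dots,Y_n$ when the nodes are left running.

**Lemma 5.3.** For every algorithm and every $n$,
$$E_{\pi,\varepsilon}D(P^n_{\pi,\varepsilon}\|P_0^n)\le CnJ,\qquad E_{\pi,\varepsilon}D(P^n_0\|P^n_{\pi,\varepsilon})\le CnJ.$$

*Proof.* Condition on the seed. The first $n$ inputs of node $l$ are then a fixed function $f_l$ of its first $n$ observations. Every bound below holds for both directions of the divergence.

The correlation matrix $R$ of the good nodes has eigenvalues $\lambda_i\ge1-s$. For the raw observations, the two divergences add up to
$$\frac n2\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le n\sum_{j\ne l}R_{jl}^2\le nL^2s^2.\tag{9}$$
By data processing, it remains to prove the bound $CnLs^2\log(1+\Gamma)$. If $L$ is odd, discard the last node, which adds the same independent noise under both laws.

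*Case $Ls\le1/4$.* Let $V$ be the sum of the receiver noise and the inputs of the $a$ shadowed nodes. Apply Lemma 5.1a to the $d=a$ good nodes, with $R_{jl}=s$ for $j\ne l$. Here $\|R-I\|\le as\le1/4$, and the channel output is a function of the pair in that lemma.

We have $\Psi\le as^2\sum_j\delta_j$. Lemma 5.2 gives $E_\pi\sum_j\delta_j\le\frac n2\log(1+\Gamma)$, which proves the bound.

*Case $Ls>1/4$.* Let $m=\lfloor1/(25s)\rfloor\ge1/(50s)$. Following the ordering, divide the good nodes into $\lceil a/m\rceil\le29Ls$ groups of sizes $m_i\le m$. Give group $i$ its own $m_i$ shadowed nodes, and an independent part of the receiver noise with variance $\sigma^2m_i/a$.

Let $Y^{(i)}$ be the sum of the inputs and noise assigned to group $i$. The channel output is $\sum_iY^{(i)}$.

Reveal all the $Y^{(i)}$ and $S=(S_1,\dots,S_n)$ to the FC. Under $P_0$, take $S$ to be an independent standard Gaussian vector. Under both laws, $S$ has the same distribution and the $Y^{(i)}$ are independent given $S$. So the divergence is at most the sum over $i$ of the divergences for the pairs $(Y^{(i)},S)$.

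For group $i$, apply Lemma 5.1a with $d=m_i+1$ and $X_d=S$. The vector $V$ consists of the group's noise and shadowed inputs. The correlations are $s$ between nodes and $\sqrt s$ between a node and $S$. Thus
$$\|R-I\|\le ms+\sqrt{ms}<1/4.$$
Fixing $\varepsilon_d=1$ does not change the average, since $R^\varepsilon=R^{-\varepsilon}$. Also,
$$\Psi\le(ms^2+s)\sum_j\delta_j\le2s\sum_j\delta_j.$$
Lemma 5.2 again gives $E_\pi\sum_j\delta_j\le\frac n2\log(1+\Gamma)$. Each group therefore contributes at most $11ns\log(1+\Gamma)$. Summing over the groups completes the proof. ∎

**Theorem 5.4.** In the model of Section II, let $\alpha,\beta\le1/16$. Every algorithm with $P_{FA}\le\alpha$ and $P_{MD}\le\beta$ satisfies
$$\bar E_1[N]\ge\frac{c\,|\log\alpha|}J,\qquad \bar E_0[N]\ge\frac{c\,|\log\beta|}{\min\{J,1\}}.$$

*Proof.* Suppose $\bar E_1[N]<\infty$ and let $n=\lfloor4\bar E_1[N]\rfloor$. By Markov's inequality, the event $\{N\le n,\text{ decide }H_1\}$ has probability at least $3/4-\beta\ge1/2$ under every $P_{\pi,\varepsilon}$. Under $P_0$ its probability is at most $\alpha$. By data processing,
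$$D(P^n_{\pi,\varepsilon}\|P_0^n)\ge\tfrac12|\log\alpha|-\log2\ge\tfrac14|\log\alpha|.\tag{10}$$
Lemma 5.3 gives the first bound.

Similarly, with $n=\lfloor4\bar E_0[N]\rfloor$, we have $D(P_0^n\|P^n)\ge\frac14|\log\beta|$ for every law $P$ in $H_1$. Lemma 5.3 gives $\bar E_0[N]\ge c|\log\beta|/J$.

Finally, let $P$ have standard Gaussian noise, all $h_l=\sqrt s$, and $S_k$ uniform on $\{0,1\}$. Then $P^n\ge2^{-n}P_0^n$, so $D(P_0^n\|P^n)\le n\log2$. Hence $\bar E_0[N]\ge c|\log\beta|$ as well. ∎

Theorems 4.1 and 5.4 together give the main result. Let $\tau_i(\alpha,\beta)$ be the infimum of $\bar E_i[N]$ over all algorithms with $P_{FA}\le\alpha$ and $P_{MD}\le\beta$.

**Theorem 5.5.** In the model of Section II, suppose that $Ls\le1$ or $\Gamma\le1$. For all sufficiently small $\alpha,\beta$, depending on $L,s,\Gamma$,
$$\frac cJ\le\frac{\tau_1(\alpha,\beta)}{|\log\alpha|}\le\frac CJ,\qquad \frac c{\min\{J,1\}}\le\frac{\tau_0(\alpha,\beta)}{|\log\beta|}\le\frac C{\min\{J,1\}}.$$
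The constants do not depend on $L$, $s$, $\Gamma$ or $\mathcal F$. The algorithm of Section II attains both upper bounds simultaneously. ∎

The lower bounds use only two Gaussian noise laws. In the range of Theorem 5.5, enlarging them to the full nonparametric family therefore costs only a constant factor.

## VI. Comparison with Other Algorithms

**Local decisions.** Each node has the same observation law under $P_0$ and $P_{\pi,\varepsilon}$. The local statistics of [1] and [5]–[7] therefore have the same law under both, and no individual local decision can be reliable.

**Centralised detection.** Let $Ls\le1$. An FC holding all the samples has minimax delay of order $|\log\alpha|/(L^2s^2)$ under $H_1$ as $\alpha\to0$. The lower bound follows from (9) and (10), and the upper bound from Mode A without its reporting slots. By Theorem 5.5, coming within a constant factor of this over the MAC requires $\Gamma$ exponential in $L$.

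**Digital reporting.** Mode A sends separately decoded messages and is order optimal for $Ls\le1$. In large networks this approach fails. Call an algorithm *digital* if, for each $n$, the FC's actions up to time $n$ depend only on the seed and on one message from each node. The messages are computed from the seed and the first $n$ local observations. Their total length is at most $\frac n2\log(1+\Gamma)$ nats, the sum capacity bound. We allow them to arrive without error.

**Lemma 6.1.** For $\alpha,\beta\le1/16$, every digital algorithm with $P_{FA}\le\alpha$ and $P_{MD}\le\beta$ has
$$\bar E_1[N]\ge\frac{|\log\alpha|}{8s\log(1+\Gamma)}.$$

*Proof.* Condition on the seed and reveal $S$. The divergence between the laws of the messages $U_l$ under $P_{\pi,\varepsilon}$ and $P_0$ is then at most $\sum_lI(U_l;S)$.

For i.i.d. Gaussian pairs $(X,S)$ with squared correlation $s$, every Markov chain $U-X-S$ satisfies $I(U;S)\le sI(U;X)$ ([20]; see also [11]). So the divergence is at most $\frac{ns}2\log(1+\Gamma)$. Now use (10) with $n\le4\bar E_1[N]$. ∎

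At fixed $\Gamma$, this bound does not improve with $L$. For $\Gamma\le1$, large $Ls$ and $\alpha\to0$, Mode B is therefore faster under $H_1$ than every digital algorithm, by a factor at least of order $Ls$.

## VII. Further Generalizations

We now identify the cost of not knowing the signs. Suppose that $H_1$ is restricted to $h_l\ge0$ for all $l$, and put
$$y=\min\{L^2s^2,Ls\}.$$

**Theorem 7.1.** In the model of Section II with nonnegative gains, for every $\Gamma>0$, $\beta\le1/16$ and all sufficiently small $\alpha$,
$$\frac c{\gamma y}\le\frac{\tau_1(\alpha,\beta)}{|\log\alpha|}\le\frac C{\gamma y}.$$

*Proof.* For the lower bound, repeat Lemma 5.3 with all $\varepsilon_l=1$, using part b) of Lemma 5.1. In both cases $d\le C\min\{L,1/s\}$. The average divergence is therefore at most $Cny\log(1+\Gamma)\le Cny\Gamma$.

The divergence of the raw observations is $-\frac n2\log\det R\le-\frac{nL}2\log(1-s)\le nLs$. With (9), it is at most $ny$. The two bounds give $Cn\gamma y$, and (10) applies.

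For the upper bound, let $T=\lceil8/(c_1\min\{y,1\})\rceil$. All nodes send $bB_{k,l}$ simultaneously, repeating it $r=\lceil1/\Gamma\rceil\le2/\gamma$ times. By averaging, the FC obtains $\sum_lB_{k,l}+\omega_k$, where $\omega_k$ is Gaussian with variance $v\le L$. It sets $\psi=1$ if and only if
$$\sum_{k=1}^T\Big[\Big(\sum_lB_{k,l}+\omega_k\Big)^2-L-v\Big]\ge c_0TL^2s.$$
As in Lemma 3.4, apply Lemma 3.3 with $d=L$, $K=T$ and $\eta=1$. This gives valid block exponents $\theta_1=c_1Ty\ge8$ and $\theta_0=4$. Since $M\le2rT$, the proof of Theorem 4.1 gives the claim. ∎

Thus, for $\Gamma\le1$, not knowing the signs multiplies the asymptotic delay under $H_1$ by a factor of order $\min\{L,1/s\}$.

Shadowing is not the cause of this loss. For $\Gamma\le1$, Theorem 5.4 remains true when all $|h_l|$ are known to equal $\sqrt s$. To see this, take $a=L$ in Lemma 5.3 and let $V$ consist of receiver noise alone. The Gaussian capacity bound then gives $\sum_j\delta_j\le n\Gamma/2$ in each group, which replaces Lemma 5.2.

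## VIII. Conclusions

Nodes with independent symmetric noise can detect a common signal below the SNR wall through one noisy MAC, without knowing their noise laws or gains. We have determined the minimax delays under both hypotheses, up to absolute constants, when $Ls\le1$ or $\Gamma\le1$. Up to about $1/s$ nodes, no joint source-channel code improves the order achieved by digital reporting. Beyond that size, at bounded $\Gamma$, adding products of signs over the air keeps the detection delay inversely proportional to $L$, which digital reporting cannot do. The sharp constants remain open, as does the factor $\log(2+\Gamma)$ when both $Ls$ and $\Gamma$ are large.
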